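# Tight Bounds for Gauss–Markov Errors with an Uncertain, Time-Varying Time Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—The integrity of a Kalman filter rests on an error model whose covariance dominates that of the actual error. For a Gauss–Markov process (GMP) with a fixed but unknown time constant $\tau\in[\tau_{\min},\tau_{\max}]$, the tightest stationary first-order model inflates the variance by $\sqrt{\tau_{\max}/\tau_{\min}}$. We consider a scalar GMP of known variance whose time constant varies within this interval, independently of the noise, at a rate $|\dot\tau|\le\nu$. We optimize over all models that do not depend on the estimator, of any order, stationary or not. With $L=\ln(\tau_{\max}/\tau_{\min})$, the least inflation is within absolute constant factors of $(1+L)(1+\min\{\nu,L\})$. When $\nu$ and $L$ both tend to infinity, it is asymptotic to
$$\frac4{\pi^2}\Big[\nu L-\frac{\nu^2}{2}\big(1-e^{-2L/\nu}\big)\Big],$$
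which becomes $4L^2/\pi^2$ without a rate limit. Sums of independent stationary GMPs achieve both laws. The resulting Kalman filter reports a variance within the same factor of the minimax variance over linear estimators. We also show that bounding the power spectral density of every fixed time constant can be unsafe, and we give an explicit correction factor of optimal order. For vector errors whose principal axes vary freely, the first-order model is exactly optimal among all models.

**Index Terms**—Overbounding, Kalman filtering, non-stationary noise, time correlation, minimax estimation.

## I. Introduction

A navigation filter can support a safety-critical function only if the error variance that it reports is never below the true one. For snapshot estimators, this is achieved by overbounding the distribution of each measurement error [1]. A Kalman filter (KF) combines many epochs, so its error model must also cover correlation over time, which is seldom known accurately.

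Guaranteed-cost filters [2], [3] handle uncertain dynamics through Riccati equations tuned to each system. They do not identify the least conservative model of a given error source. The method in [4] works from bounds on the autocorrelation function, at a cost that grows with time. In [5], it is shown that a stationary error is safely represented by any model with a larger power spectral density (PSD). More recent work derives bounding models from experimental data [6] and extends PSD bounding to non-stationary errors in satellite and inertial navigation [7].

The usual description of a time-correlated error is the Gauss–Markov process (GMP). First-order bounding models for a GMP with an unknown time constant $\tau\in[\tau_{\min},\tau_{\max}]$ were derived in [8], [9]. García Crespillo, Joerger and Langel [10] found the tightest stationary first-order model, which inflates the variance by $\sqrt{\tau_{\max}/\tau_{\min}}$. They also considered reducing its initial variance.

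Two restrictions separate that result from the tightest bound that a designer needs. The model has one state, although a KF can carry several. The time constant is fixed, although the correlation time of multipath, for example, changes whenever a vehicle stops or starts. Once $\tau$ varies, the error is non-stationary and the unknown is a whole function of time.

In this paper, both restrictions are removed. We determine the least variance inflation over all models, in terms of the interval and of the dimensionless rate limit $|\dot\tau|\le\nu$. Its order is found for all parameter values, and its leading constant is found when both parameters are large. The square root in [10] is replaced by a logarithm for a fixed rate limit, and by a squared logarithm without one. To our knowledge, the tightest bound for a varying time constant has not been determined before.

The proofs borrow several ideas. Covariances are compared through their reproducing-kernel norms [11]. Splitting an integral of squared increments by scale is a standard device in interpolation inequalities, as in [12]. Without a rate limit, the squared logarithm is related to the variational Rademacher–Menshov inequality [13] and to the factorization norm of the triangular matrix [14]. The arguments there yield the order, though not the constant, in Theorem 4 below. Our use of a Hilbert kernel and a trace inequality for the lower bound is also classical in that setting.

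Section II formulates the problem and states the main results. Section III derives an explicit model, and Section IV an asymptotically tightest one. Section V proves lower bounds for all models. Section VI treats unrestricted discrete-time errors and vector errors. Section VII covers the KF implementation, and Section VIII concludes.

## II. Bounding Models for a Time-Varying GMP

### A. Problem Formulation

Consider the linear dynamic system
$$\mathbf x_n=\mathbf F_n\mathbf x_{n-1}+\mathbf B_na(t_n)+\mathbf w_n,\qquad \mathbf z_n=\mathbf H_n\mathbf x_n+\mathbf C_na(t_n)+\mathbf v_n.\tag{1}$$
The matrices and the epochs $t_n\ge0$ are arbitrary and known. The initial state and the white noises $\mathbf w_n,\mathbf v_n$ are zero-mean Gaussian with known covariances. They are independent of each other and of the scalar error $a$.

We choose units in which $a$ has unit variance and $\tau_{\min}=1$, and we write $r=\tau_{\max}$. The error and its covariance are
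$$da=-\frac{a}{\tau(t)}\,dt+\sqrt{\frac2{\tau(t)}}\,dw,\qquad R_\tau(s,t)=\exp\Big(-\Big|\int_s^t\frac{dt'}{\tau(t')}\Big|\Big),\tag{2}$$
where $w$ is a Wiener process. A measurable function $\tau:\mathbb R\to[1,r]$ is *admissible* if $|\tau(t)-\tau(s)|\le\nu|t-s|$ for all $s,t$. The case $\nu=0$ is that of [10], and $\nu=\infty$ means no rate limit.

A *model* is any covariance function $K$ on $[0,\infty)$. For finitely many weights $c_i$ at times $t_i$, let $K[c]=\sum_{i,j}c_i\bar c_jK(t_i,t_j)$. The error of a linear estimator contains $a$ through such a weighted sum. We therefore call $K$ *bounding* if
$$K[c]\ge R_\tau[c]\quad\text{for all weights, all times and all admissible }\tau.$$
The *inflation* of $K$ is $\sup_tK(t,t)$. We denote by $k^*$ its infimum over all bounding models.

A stationary unit-variance GMP with time constant $\theta$ has PSD $S_\theta(\omega)=2\theta/(1+\omega^2\theta^2)$. PSDs are even, and for $\omega\ge0$ their envelope is
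$$\bar S(\omega)=\max_{1\le\theta\le r}S_\theta(\omega)=\begin{cases}S_r(\omega),&\omega\le1/r,\\ 1/\omega,&1/r\le\omega\le1,\\ S_1(\omega),&\omega\ge1.\end{cases}\tag{3}$$
With $L=\ln r$, its power is $\frac1{2\pi}\int_{\mathbb R}\bar S\,d\omega=1+L/\pi$.

### B. Main Results

Define
$$m=\min\{\nu,L\},\qquad \Gamma=\frac4\pi\min\big\{1+L,\ \nu+\sqrt{1+\nu^2}\big\},\qquad \Phi=\nu L-\frac{\nu^2}2\big(1-e^{-2L/\nu}\big),$$
with $\Phi=L^2$ if $\nu=\infty$. All constants implied by $O(\cdot)$ are absolute.

**Theorem 1 (least inflation).** *There is an absolute constant $b>0$ such that, for all $r\ge1$ and $0\le\nu\le\infty$,*
$$b(1+L)(1+m)\le k^*\le\Gamma\Big(1+\frac L\pi\Big)\le\frac8\pi(1+L)(1+m).\tag{4}$$
*As $m\to\infty$, uniformly in the ratio $\nu/L$,*
$$k^*=\frac4{\pi^2}\,\Phi\,\big(1+O(m^{-1/2})\big).\tag{5}$$

**Theorem 2 (correction to PSD bounding).** *Every stationary model with PSD at least $\Gamma\bar S$ is bounding. Conversely, if the model with PSD $\gamma\bar S$ is bounding, then $\gamma\ge b(1+m)$. If moreover $\nu=\infty$ and $r\to\infty$, then $\gamma\ge(1-o(1))\Gamma$.*

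Fix an epoch and a state component in (1). Let $V_\tau$ be the true error variance of a linear estimator with deterministic gains. Let $\hat V$ be the variance reported by the KF, which is the least such variance under the model.

**Theorem 3 (Kalman filtering).** *Some sum of $O(1+L)$ independent stationary GMPs, with time constants in $[1,r]$, is bounding and has inflation $k=O(k^*)$. For large $m$, some such sum with $O(L\sqrt m)$ terms has $k=(1+O(m^{-1/2}))k^*$. With either model, for every system (1), epoch and state component,*
$$\sup_\tau V_\tau(\mathrm{KF})\ \le\ \hat V\ \le\ k\inf_{\text{linear estimators}}\ \sup_\tau V_\tau.\tag{6}$$
*No bounding model satisfies the second inequality for all systems with a factor below $k^*$.*

### C. Bounding Condition

For $f\in H^1(\mathbb R)$, meaning that $f$ and $\dot f$ are square integrable, define the energy
$$\mathcal E_\tau(f)=\frac12\int\Big(\tau|\dot f|^2+\frac{|f|^2}\tau\Big)dt.$$
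For an even function $P\ge0$, let $\langle P\rangle_f=\frac1{2\pi}\int P|\hat f|^2d\omega$, where $\hat f$ is the Fourier transform. We call $P$ *valid* if $\langle P\rangle_f\le\mathcal E_\tau(f)$ for all real $f\in H^1(\mathbb R)$ and all admissible $\tau$. Convex combinations of valid functions are valid.

**Lemma 1.** *(i) A stationary model with PSD $\hat S$ is bounding if $\hat SP\ge1$ for some valid $P$.*

*(ii) If $K[c]\ge R_\tau[c]$, the times $t_i$ lie in $[0,T]$, and $f$ is Lipschitz on $[0,T]$, then*
$$\Big|\sum_ic_if(t_i)\Big|^2\le K[c]\cdot\frac12\Big[\int_0^T\Big(\tau|\dot f|^2+\frac{|f|^2}\tau\Big)dt+|f(0)|^2+|f(T)|^2\Big].\tag{7}$$

*Proof.* By (2), $\tau(t)\,\partial_tR_\tau(s,t)=-\operatorname{sgn}(t-s)R_\tau(s,t)$. In the inner product associated with $\mathcal E_\tau$, the product of $f$ and $R_\tau(s,\cdot)$ is therefore
$$-\frac12\int\operatorname{sgn}(t-s)\,\partial_t\big(f(t)R_\tau(s,t)\big)\,dt=f(s).$$
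The Cauchy–Schwarz inequality then gives, in both the real and the complex case,
$$R_\tau[c]=\max_{f\ne0}\frac{|\sum_ic_if(t_i)|^2}{\mathcal E_\tau(f)}.\tag{8}$$

For (i), Fourier inversion and Cauchy–Schwarz give $|\sum c_if(t_i)|^2\le K[c]\langle P\rangle_f\le K[c]\,\mathcal E_\tau(f)$. Now apply (8).

For (ii), extend $f$ by $f(0)R_\tau(0,t)$ for $t<0$ and by $f(T)R_\tau(T,t)$ for $t>T$. The two tails have energies $|f(0)|^2/2$ and $|f(T)|^2/2$. Apply (8) again. ∎

Since $1\le\tau\le r$, the function
$$P_0(\omega)=\tfrac12(\omega^2+1/r)$$
is valid. Its reciprocal is $\sqrt r\,S_{\sqrt r}$, the model of [10], which thus remains bounding for every $\nu$.

To improve on it, we use the increments of a real $f$ at lag $h$:
$$D(h)=\frac1{4h}\int\big(f(t+h)-f(t)\big)^2dt=\Big\langle\frac{\sin^2(\omega h/2)}h\Big\rangle_f.\tag{9}$$

## III. Explicit Stationary Model

### A. Model Derivation

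Let
$$\Pi(\omega)=P_0(\omega)+\int_2^{2r}\frac{\sin^2(\omega h/2)}{h^2}\,dh,\qquad\text{so that}\quad\langle\Pi\rangle_f=\langle P_0\rangle_f+\int_2^{2r}D(h)\frac{dh}h.$$
We bound $\langle\Pi\rangle_f$ in two ways.

*Bound 1: no rate limit.* The integral of $|y|$ over a set of measure $\ell$ is at least $\ell^2/4$. Hence $(f(t+h)-f(t))^2\le4\int_t^{t+h}|f\dot f|$. Integrating over $t$ gives $D(h)\le\int|f\dot f|\le\mathcal E_\tau(f)$, and so
$$\langle\Pi\rangle_f\le(1+L)\,\mathcal E_\tau(f).\tag{10}$$

*Bound 2: finite $\nu$.* Let $\mu=\nu+\sqrt{1+\nu^2}$, so that $\mu\ge1$ and $\mu-1/\mu=2\nu$. If $\tau\ge h/(2\mu)$ throughout $[t,t+h]$, we bound the squared increment by $h\int_t^{t+h}\dot f^2$. Otherwise, the rate limit gives $\tau\le h/(2\mu)+\nu h=\mu h/2$ at both endpoints, and we use the bound $2f(t)^2+2f(t+h)^2$. It follows that
$$D(h)\le\frac h4\int_{\{\tau\ge h/(2\mu)\}}\dot f^2\,dt+\frac1h\int_{\{\tau\le\mu h/2\}}f^2\,dt.$$
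Exchanging the order of integration yields
$$\int_2^{2r}D(h)\frac{dh}h\le\frac12\int(\mu\tau-1)\dot f^2\,dt+\frac12\int\Big(\frac\mu\tau-\frac1r\Big)f^2\,dt.$$
After adding $\langle P_0\rangle_f$, we obtain
$$\langle\Pi\rangle_f\le\mu\,\mathcal E_\tau(f).\tag{11}$$

By (10) and (11), the function $4\Pi/(\pi\Gamma)$ is valid.

### B. Proof for All Frequencies

We now show that $\Pi\bar S\ge\pi/4$. Let $s(x)=\sin^2x/x^2$, so that $\int_0^\infty s=\pi/2$ and $s(x)\le\min\{1,x^{-2}\}$. For $\omega>0$,
$$\Pi(\omega)=\frac\omega2\Big[\frac\pi2+\Big(\omega-\int_0^\omega s\Big)+\Big(\frac1{\omega r}-\int_{\omega r}^\infty s\Big)\Big].$$
Both parentheses are nonnegative. This settles the band $1/r\le\omega\le1$.

Above the band, put $x=\omega$ and consider the first parenthesis. Below it, put $x=\omega r$ and consider the second. In each case, that parenthesis is at least $x+1/x-2\ge0$. Therefore
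$$\Pi(\omega)\ge\frac\omega2\Big[\frac\pi2+\frac\pi4\Big(x+\frac1x-2\Big)\Big]=\frac\pi4\cdot\frac\omega2\Big(x+\frac1x\Big)=\frac{\pi}{4\bar S(\omega)}.$$

Lemma 1(i) now proves the first statement of Theorem 2. The upper bounds in (4) follow from the power of $\bar S$ and from $\mu\le1+2\nu$.

## IV. Asymptotically Tightest Stationary Model

### A. Model Derivation

To reach the constant in (5), we distribute the variance over the time constants $e^u$, $0\le u\le L$, in proportion to
$$g(u)=\nu\Big[1-e^{-L/\nu}\cosh\frac{L-u}\nu\Big],$$
with $g\equiv L$ if $\nu=\infty$. For finite $\nu$, the function $g$ is increasing and concave, and it solves
$$-\nu g''+g/\nu=1,\qquad\nu g'(0)=g(0),\qquad g'(L)=0.\tag{12}$$
Direct integration, and multiplication of (12) by $g$, give
$$\Phi=\int_0^Lg\,du=g(0)^2+\int_0^L\Big(\nu g'^2+\frac{g^2}\nu\Big)du.\tag{13}$$
The end values are $g(0)=\frac\nu2(1-e^{-2L/\nu})$ and $g(L)=\nu(1-e^{-L/\nu})$. Using $z/(1+z)\le1-e^{-z}\le\min\{1,z\}$ and (12), we find
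$$m/3\le g\le m,\qquad0\le g'/g\le1/m,\qquad\Phi\ge mL/3.\tag{14}$$
These three bounds also hold for $\nu=\infty$.

The key step is the following inequality, proved in Appendix A.

**Lemma 2.** *If $m\ge1$, then for every admissible $\tau$ and every real $f\in H^1(\mathbb R)$,*
$$\int_0^L\frac{D(e^u)}{g(u)}\,du\le\big(1+17m^{-1/2}\big)\,\mathcal E_\tau(f).$$

Let $\varepsilon=m^{-1/2}$, and suppose that $\varepsilon\le1/44$. The model is
$$\hat S=\frac{4\,Q}{\pi^2(1-22\varepsilon)}+\frac2{\varepsilon^3}(S_1+S_r),\qquad Q=\int_0^Lg(u)S_{e^u}\,du.\tag{15}$$
Each $S_\theta$ has unit power, and $\Phi\ge\varepsilon^{-4}/3$. The variance of this model is therefore $\frac4{\pi^2}\Phi\,(1+O(\varepsilon))$.

### B. Proof for All Frequencies

By (9) and Lemma 2, the following function $P$ is valid:
$$P=\frac{1-\varepsilon}{1+17\varepsilon}P_1+\varepsilon P_0,\qquad P_1(\omega)=\int_0^L\frac{\sin^2(\omega e^u/2)}{e^u\,g(u)}\,du.$$
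We check that $\hat SP\ge1$.

*Case 1: $\omega\ge\varepsilon$.* The terms $S_1$ and $P_0$ give $\hat SP\ge2\varepsilon^{-2}\omega^2/(1+\omega^2)\ge1$.

*Case 2: $0\le\omega\le1/(\varepsilon r)$.* The terms $S_r$ and $P_0$ give $\hat SP\ge2\varepsilon^{-2}/(1+\omega^2r^2)\ge1$.

*Case 3: $\omega=e^{-v}$ with $A<v<L-A$, where $A=\ln(1/\varepsilon)$.* Substitute $u=v+z$ in $P_1$ and $Q$, and keep only $|z|\le A$. By (14), both $g(u)/g(v)$ and its reciprocal are at least $1-\varepsilon^2|z|$. Thus
$$P_1\ge\frac\omega{g(v)}\int_{-A}^Ae^{-z}\sin^2\!\Big(\frac{e^z}2\Big)(1-\varepsilon^2|z|)\,dz,\qquad Q\ge\frac{g(v)}\omega\int_{-A}^A\frac{1-\varepsilon^2|z|}{\cosh z}\,dz.$$
The kernels $e^{-z}\sin^2(e^z/2)$ and $1/\cosh z$ have integrals $\pi/4$ and $\pi$ over $\mathbb R$. They are bounded by $e^{-|z|}$ and $2e^{-|z|}$, respectively. Hence
$$\frac4{\pi^2}P_1Q\ge\frac4{\pi^2}\Big(\frac\pi4-2\varepsilon-2\varepsilon^2\Big)\big(\pi-4\varepsilon-4\varepsilon^2\big)\ge1-4\varepsilon.$$
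Since $(1-\varepsilon)(1-4\varepsilon)/(1+17\varepsilon)\ge1-22\varepsilon$, we again have $\hat SP\ge1$.

The model (15) is therefore bounding, which proves the upper bound in (5).

## V. Lower Bounds Including Non-Stationary Models

### A. Fixed Time Constants

Let $K$ be bounding, and restrict it to the times $n\Delta$, $0\le n<N$. Let $\omega_j=2\pi j/(N\Delta)$ for $-N/2\le j<N/2$. The vectors with entries $c_n=N^{-1/2}e^{-i\omega_jn\Delta}$ form an orthonormal basis of $\mathbb C^N$.

For each $j$, apply (7) with $f(t)=e^{i\omega_jt}$, $T=N\Delta$, and the constant $\tau$ that attains $\bar S(\omega_j)$. Summing over the basis gives
$$\frac1N\operatorname{tr}K\ge\sum_j\frac1{N\Delta/\bar S(\omega_j)+1}.\tag{16}$$
As $N\to\infty$, the right side tends to $\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\bar S\,d\omega$. Letting $\Delta\to0$, we obtain
$$k^*\ge1+L/\pi.\tag{17}$$
For $\nu=0$, the model $\bar S$ attains this value.

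### B. Varying Time Constants

A larger bound results when long stretches of slow error are separated by brief episodes of fast decorrelation. Appendix B constructs such time constants, together with suitable weights, and proves the following.

**Lemma 3.** *Let $m$ exceed a sufficiently large absolute constant, and let $N\ge r$. Suppose that an $N\times N$ matrix $K$ satisfies $K\succeq[R_\tau(i,j)]_{0\le i,j<N}$ for every admissible $\tau$. Then*
$$\frac1N\operatorname{tr}K\ge\frac4{\pi^2}\,\Phi\Big(1-O\Big(\frac{\ln m}L\Big)\Big).$$

Since $L\ge m$, this completes the proof of (5). The lower bound in (4) follows from Lemma 3 and (14) for large $m$, and from (17) for bounded $m$. Theorem 1 is proved.

If $\gamma\bar S$ is bounding, then $\gamma(1+L/\pi)\ge k^*$. The remaining statements of Theorem 2 therefore follow from (4) and (5).

Lemma 3 needs only one window of length about $\tau_{\max}$. A non-stationary initialization thus cannot improve the leading term of the average variance, even over the first such window.

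## VI. Discrete-Time and Vector Errors

### A. No Bounds on the Time Constant

For a finite record, the interval for $\tau$ can be dispensed with. Consider $N$ samples of
$$a_{n+1}=\alpha_na_n+\sqrt{1-\alpha_n^2}\,w_n,$$
where $a_1$ and the $w_n$ are independent standard Gaussians.

**Theorem 4.** *Among matrices that dominate the covariance of $(a_1,\dots,a_N)$ for every choice of $\alpha_n\in[0,1]$, the least possible largest diagonal entry is $(4/\pi^2+o(1))\ln^2N$ as $N\to\infty$.*

*Proof.* The lower bound is Lemma 3 with $r=N$ and $\nu=\infty$.

For the upper bound, we may assume by continuity that all $\alpha_n<1$. With $\theta_n=(1-\alpha_n)/(1+\alpha_n)$, the covariance matrix $R$ satisfies
$$x^TR^{-1}x=x_1^2+\sum_{n<N}\frac{(x_{n+1}-\alpha_nx_n)^2}{1-\alpha_n^2}=\frac{x_1^2+x_N^2}2+\sum_{n<N}\Big[\frac{(x_{n+1}-x_n)^2}{4\theta_n}+\theta_n\frac{(x_{n+1}+x_n)^2}4\Big].$$
Let $\delta=1/\ln N$. Clip each $\theta_n$ to $[\delta/N,1-\delta]$, obtaining $\theta_n'$ and a covariance $R'$. Then $1/\theta'_n\le1/((1-\delta)\theta_n)$ and $\theta_n'\le\theta_n+\delta/N$. Also, $x_n^2\le x^TR^{-1}x$ because $R_{nn}=1$. Comparing the two quadratic forms and inverting gives
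$$R\preceq\big((1-\delta)^{-1}+\delta\big)R'.$$

The matrix $R'$ comes from sampling (2) at unit spacing, with $1/\tau=2\operatorname{artanh}\theta_n'$ on the $n$th interval. These time constants lie in a fixed interval with $L=\ln N+O(\ln\ln N)$. After rescaling time, the bound $\Gamma(1+L/\pi)$ in (4), with $\nu=\infty$, completes the proof. ∎

### B. Varying Principal Axes

Now let $\mathbf a$ be a vector error with identity covariance at each time, obeying
$$d\mathbf a=-\mathbf T(t)^{-1}\mathbf a\,dt+\sqrt2\,\mathbf T(t)^{-1/2}d\mathbf w.$$
Here $\mathbf T(t)$ is any measurable symmetric matrix with eigenvalues in $[1,r]$, with no rate limit. The inflation of a model is now $\sup_t\lambda_{\max}(K(t,t))$.

**Theorem 5.** *In every dimension of at least two, the least inflation over all bounding models for this class is exactly $\sqrt r$. It is attained by using the model of [10] independently on each axis.*

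*Proof.* Because $\mathbf T$ is symmetric, $R(t,s)=\mathbb E[\mathbf a(t)\mathbf a(s)^T]$ satisfies $\mathbf T(t)\partial_tR=-\operatorname{sgn}(t-s)R$. The proof of Lemma 1 therefore applies with the energy $\frac12\int(\dot f^T\mathbf T\dot f+f^T\mathbf T^{-1}f)\,dt$. This energy is at least the sum of $\langle P_0\rangle$ over the components of $f$, which gives the upper bound.

For the lower bound, restrict $K$ to the first two coordinates and to the sampling times of Section V-A. On $[0,N\Delta]$, take
$$f(t)=\big(\cos(\omega_jt+\varphi),\ \sin(\omega_jt+\varphi),\ 0,\dots,0\big)^T,\qquad\mathbf T=\mathbf I+(r-1)ff^T,$$
with $\varphi\in\{0,\pi/2\}$, and let $\mathbf T=\mathbf I$ elsewhere. Since $\dot f\perp f$, the energy per unit time is $P_0(\omega_j)$.

The $2N$ sampled functions, divided by $\sqrt N$, form an orthonormal basis of $\mathbb R^{2N}$. Using them as weights gives, as in (16),
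$$\frac1{2N}\operatorname{tr}K\ge\sum_j\frac1{N\Delta P_0(\omega_j)+1}.$$
As $N\to\infty$ and then $\Delta\to0$, the right side tends to $\frac1{2\pi}\int d\omega/P_0=\sqrt r$. ∎

## VII. Kalman Filter Implementation

### A. Proof of Theorem 3

For all $\theta$ and $\theta'$, we have $S_\theta\le e^{|\ln(\theta/\theta')|}S_{\theta'}$. Hence the PSD $e\Gamma\sum_{j=0}^{\lfloor L\rfloor}S_{e^j}$ is at least $\Gamma\bar S$. It is bounding by Theorem 2, and its inflation is $O(k^*)$ by (4).

For the second model, divide $[0,L]$ in (15) into $\lceil L/\varepsilon\rceil$ equal cells. Move the weight of each cell to its midpoint and multiply it by $e^\varepsilon$. This does not decrease the PSD, and it multiplies the variance by at most $e^\varepsilon$.

Both models have the form $K=\sum_jk_jR_{\theta_j}$, with constants $\theta_j\in[1,r]$, weights $k_j\ge0$ and $\sum_jk_j=k\ge1$. Each term is one augmented state of the KF. Constant time constants are admissible, so
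$$\sup_\tau R_\tau[c]\le K[c]\le k\sup_\tau R_\tau[c].\tag{18}$$
The error of a linear estimator is $\xi+\sum_nc_na(t_n)$, where $\xi$ is independent of $a$. The KF minimizes $\operatorname{Var}\xi+K[c]$ and reports the minimum. Thus (18) gives (6).

Finally, take any bounding model $K$ and the system with state $a(t)$ and no measurement. The minimax variance is 1 and the reported variance is $K(t,t)$. A factor valid for all systems is therefore at least $\sup_tK(t,t)\ge k^*$. ∎

The guarantee extends to a random admissible $\tau$ that is independent of the noises and initial conditions. Given $\tau$, the KF error is zero-mean Gaussian with variance at most $\hat V$. Its unconditional tail probabilities are therefore bounded by those of $\mathcal N(0,\hat V)$, although it need not be Gaussian.

### B. Example

Let $\tau\in[1,100]$ s, and consider the three-state model
$$\hat S=S_1+\tfrac23S_{10}+S_{100}.\tag{19}$$
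It exceeds $\bar S$ outside the band by (3). Within the band, $y=\cosh\ln(10\omega)$ lies in $[1,5.05]$, and
$$\omega\hat S(\omega)-1=\frac{-y^3+(10.1+\frac23)y^2-24.5025\,y+16.335}{y\,(y^2+24.5025)}.$$
The numerator has minimum about $0.39$ on this interval, near $y=1.42$. So (19) bounds the PSD of every fixed time constant.

Nevertheless, (19) is unsafe if $\tau$ switches. Let $\tau=1$ s for $2<t<4$ and $\tau=100$ s elsewhere. Consider $a(6)+a(4)-a(2)-a(0)$, which is proportional to the error of a simple velocity estimate. Its true variance is
$$4+4e^{-0.02}-2e^{-2}(1+e^{-0.02})^2\approx6.86.$$
The model has autocovariance $C(h)=e^{-h}+\frac23e^{-h/10}+e^{-h/100}$, and it predicts only
$$4C(0)+2C(2)-4C(4)-2C(6)\approx5.67.$$

Multiplying (19) by $\Gamma$ makes it bounding. For $|\dot\tau|\le0.1$, we have $\Gamma\approx1.41$, and the three-state KF satisfies (6) with $k\approx3.75$. The first-order model has $k=10$.

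Table I compares the explicit model with the first-order one. Both are bounding, so the smaller entry can be used. For narrow intervals with fast variation, the first-order model remains the tighter of the two.

**Table I.** Variance inflation (rounded).

| $\tau_{\max}/\tau_{\min}$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| First-order model [10] | 3.16 | 10.0 | 31.6 | 100 |
| $\Gamma\bar S$, $\nu=0.1$ | 2.44 | 3.47 | 4.50 | 5.53 |
| $\Gamma\bar S$, $\nu=1$ | 5.33 | 7.58 | 9.83 | 12.1 |
| $\Gamma\bar S$, $\nu=\infty$ | 7.29 | 17.6 | 32.2 | 51.1 |
| Lower bound (17), any $\nu$ | 1.73 | 2.47 | 3.20 | 3.93 |

## VIII. Conclusion

For a scalar GMP with an uncertain, varying time constant, the least variance inflation over all estimator-independent models has order $(1+L)(1+\min\{\nu,L\})$. Sums of stationary GMPs achieve it in an ordinary KF. Bounding the PSD of each fixed time constant requires a correction of order $1+\min\{\nu,L\}$. When the principal axes of a vector error vary freely, no model has a smaller inflation than that of [10].

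The model of Section III is explicit for all parameter values. The model of Section IV requires very large $m$ and serves to identify the sharp constant. The exact leading constant for a fixed $0<\nu<\infty$ is not determined here, and time constants that depend on the error itself are not covered.

## Appendix A. Proof of Lemma 2

Write $\mathcal E=\mathcal E_\tau(f)$. On $[0,L]$, let $p=\nu g'/g$, or $p=1-u/L$ if $\nu=\infty$. This function decreases from 1 to 0. Extend it by 1 on the left and by 0 on the right, and set $q=1-p^2$. By (12), or directly if $\nu=\infty$,
$$\frac1g=-p'+\frac q\nu\quad\text{on }[0,L].\tag{20}$$
With (14), this gives $0\le-p'\le3/m$ and $0\le q'\le6/m$. We treat the two terms of (20) separately.

**Step 1: the term $-p'$.** Let $h=e^u$, $I=[t,t+h]$ and $U=I\cap\{\tau<h\}$. The area formula for the absolutely continuous function $f$ gives
$$\frac{|f(U)|^2}4\le\int_{f(U)}|y|\,dy\le\int_U|f\dot f|,\qquad|f(I\setminus U)|\le\Big(h\int_{I\setminus U}\dot f^2\Big)^{1/2},$$
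where $|\cdot|$ applied to a set is its measure. Moreover, $|f(t+h)-f(t)|\le|f(U)|+|f(I\setminus U)|$. Taking $L^2$ norms in $t$ yields
$$\sqrt{D(e^u)}\le\sqrt{X(u)}+\sqrt{Y(u)},\qquad X(u)=\int_{\{\tau<e^u\}}|f\dot f|\,dt,\quad Y(u)=\frac{e^u}4\int_{\{\tau\ge e^u\}}\dot f^2\,dt.$$
Exchanging integrals, we find
$$\int(-p')X\,du=\int p(\ln\tau)|f\dot f|\,dt\le\mathcal E,\qquad\int(-p')Y\,du\le\frac3{4m}\int\tau\dot f^2\,dt\le\frac{3\mathcal E}{2m}.$$
Expand the square and apply Cauchy–Schwarz to the cross term. Since $\sqrt{6/m}+3/(2m)\le4m^{-1/2}$,
$$\int(-p')D(e^u)\,du\le\int p(\ln\tau)|f\dot f|\,dt+4m^{-1/2}\mathcal E.\tag{21}$$
This proves the lemma if $\nu=\infty$. From now on, $1\le\nu<\infty$.

**Step 2: the term $q/\nu$.** By (9),
$$\int_{\mathbb R}q(u)D(e^u)\,du=\frac14\iint_{s<t}q(\ln(t-s))\frac{(f(t)-f(s))^2}{(t-s)^2}\,ds\,dt.\tag{22}$$
Introduce the time scale $x(t)=\int_0^tdt'/\tau(t')$, and write $f(t)=F(x(t))$. Then $\mathcal E=\frac12\int(F'^2+F^2)\,dx$ and $|d\ln\tau/dx|\le\nu$. If $|x(t)-x(s)|=z$, it follows that
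$$|t-s|\ge\max\{\tau(s),\tau(t)\}\frac{1-e^{-\nu z}}\nu\ge\frac{\max\{\tau(s),\tau(t)\}}{\nu+1/z}.\tag{23}$$
We split (22) at $z=\delta$, where $\delta=\nu^{-1/2}$.

*Pairs with $z\le\delta$.* By (23), $ds\,dt/(t-s)^2\le(\nu+1/z)^2dx\,dz$. Also, $\int(F(x+z)-F(x))^2dx\le2z^2\mathcal E$. These pairs contribute at most
$$\tfrac12\delta(1+\nu\delta)^2\mathcal E\le2\sqrt\nu\,\mathcal E.\tag{24}$$

*Pairs with $z>\delta$.* Define $\ell_\pm(t)>0$ by $x(t\pm\ell_\pm)=x(t)\pm\delta$. Using $(f(t)-f(s))^2\le2f(s)^2+2f(t)^2$, these pairs contribute at most
$$\frac12\int f(t)^2\big[\Psi(\ell_+)+\Psi(\ell_-)\big]dt,\qquad\Psi(\ell)=\int_\ell^\infty\frac{q(\ln h)}{h^2}dh=\frac1\ell\int_0^\infty q(\ln\ell+y)e^{-y}dy.$$
The function $\Psi$ is nonincreasing, and $\ell\,\Psi(\ell)\le\min\{1,\ q(\ln\ell)+6/m\}$.

By (23), the smaller of $\ell_\pm$ is at least $\ell_0=\tau/(\nu+\sqrt\nu)$. Since $\ell_0\le\tau$,
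$$\Psi(\ell_0)\le\frac{\nu\,q(\ln\tau)+6\nu/m+\sqrt\nu}{\tau}.$$
The smaller length therefore contributes at most
$$\frac\nu2\int q(\ln\tau)\frac{f^2}\tau\,dt+\Big(\frac{6\nu}m+\sqrt\nu\Big)\mathcal E.\tag{25}$$

For the larger length, let $I_j=\{t:j\delta\le x(t)<(j+1)\delta\}$. If $t\in I_j$, then $I_j\subset[t-\ell_-,t+\ell_+]$, so $\Psi(\max\ell_\pm)\le2/|I_j|$. The contribution is at most
$$\sum_j\sup_{I_j}f^2\le\frac1\delta\int F^2dx+2\int|FF'|\,dx\le4\sqrt\nu\,\mathcal E.\tag{26}$$

Adding (24)–(26) and dividing by $\nu\ge m$ gives
$$\frac1\nu\int q(u)D(e^u)\,du\le\frac12\int q(\ln\tau)\frac{f^2}\tau\,dt+13m^{-1/2}\mathcal E.\tag{27}$$

**Step 3: combination.** At each time, with $p=p(\ln\tau)$,
$$p|f\dot f|+\frac{(1-p^2)f^2}{2\tau}\le\frac{\tau\dot f^2}2+\frac{f^2}{2\tau}.$$
Adding (21) and (27), and using (20), proves the lemma. ∎

## Appendix B. Proof of Lemma 3

We assume that $\nu$ is finite. The case $\nu=\infty$ follows by letting $\nu\to\infty$ with $L$ fixed, because all constants are absolute.

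**Construction.** Mark each integer independently with probability $\lambda=m/r$. Let $\chi(t)=\pm1$ change sign exactly at the marks, with an independent, equiprobable sign at $t=1/2$. Let $\rho(t)$ be the distance from $t$ to the nearest mark. Define
$$\tau(t)=\min\{r,\ 1+\nu(\rho(t)-m)_+\},\qquad f(t)=\chi(t)\,G(\rho(t)),$$
$$G(x)=\begin{cases}g(0)\sinh x/\sinh m,&0\le x\le m,\\ g\big(\min\{L,\ln(1+x-m)\}\big),&x\ge m.\end{cases}$$
Every such $\tau$ is admissible. The function $f$ is Lipschitz, and $|f|\le m$.

Let $\eta_j=\frac12[\chi(j+\frac12)-\chi(j-\frac12)]$, and take the weights
$$c_n=\sum_{j\ne0}\frac{e^{-\lambda|j|}}{\pi j}\,\eta_{n-j}.$$
All these objects are jointly stationary under integer shifts. We apply (7) to each realization, with the weights $c_0,\dots,c_{N-1}$ and $T=N-1$, and estimate its three terms on average.

**Model variance.** With $\alpha=1-2\lambda$, the sequence $\chi(j+\frac12)$ has autocorrelation $\alpha^{|j|}$. The PSD of $\eta$ is therefore
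$$\frac{1-\cos\omega}2\cdot\frac{1-\alpha^2}{1+\alpha^2-2\alpha\cos\omega}\le\frac{1-\alpha}{1+\alpha}=\frac\lambda{1-\lambda}.$$
The filter from $\eta$ to $c$ has gain $\frac2\pi|\arg(1-e^{-\lambda+i\omega})|\le1$. Hence $\mathbb E[cc^T]\preceq\frac\lambda{1-\lambda}\mathbf I$, and
$$\mathbb E\,K[c]\le\frac\lambda{1-\lambda}\operatorname{tr}K.\tag{28}$$

**Energy.** We have $\tau\dot f^2+f^2/\tau\le W(\rho(t))+m^2/r$ almost everywhere, where, with $y=1+x-m$,
$$W(x)=\begin{cases}G'^2+G^2,&x\le m,\\ \nu y\,G'^2+\dfrac{G^2}{1+\nu(y-1)},&1<y\le r,\\ 0,&y>r.\end{cases}$$
The first piece integrates to $g(0)^2\coth m=g(0)^2+O(1)$. In the second, we substitute $u=\ln y$ and use
$$\int_1^\infty\Big[\frac1{1+\nu(y-1)}-\frac1{\nu y}\Big]dy=\frac{\ln\nu}\nu\le\frac{\ln m}m,$$
whose integrand is nonnegative. By (13) and $G\le m$, this gives $\int_0^\infty W\le\Phi+O(m\ln m)$.

Next, $W(\rho(t))\le\sum_{j\text{ marked}}W(|t-j|)$. The expected integral of the right side over a unit interval is $2\lambda\int_0^\infty W$. Also, $m^2/r=\lambda m$, and the endpoint terms in (7) contribute at most $m^2\le N\lambda m$. The factor $\mathcal E$ that multiplies $K[c]$ in (7) thus satisfies
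$$\mathbb E\,\mathcal E\le N\lambda\big[\Phi+O(m\ln m)\big].\tag{29}$$

**Weighted sum.** Let $j\ge1$, and condition on a mark at 0. With probability at least $1-2\lambda j$, none of $1,\dots,2j-1$ is marked, and then $\eta_0f(j)=G(j)$. Otherwise $\eta_0f(j)\ge G(j)-2m$. So
$$\mathbb E[\eta_0f(j)]\ge\lambda\big(G(j)-4m\lambda j\big),$$
and the same bound holds for $-\mathbb E[\eta_0f(-j)]$. Using $\lambda\sum_{j\ge1}e^{-\lambda j}\le1$ and $e^{-\lambda j}\ge1-\lambda j$, we obtain
$$\mathbb E[c_nf(n)]\ge\frac{2\lambda}\pi\Big[\sum_{1\le j\le r/m}\frac{G(j)}j-5m\Big].$$

For $2m\le j\le r/m$ and $x\in[j,j+1]$, we have $1+j-m\ge x/2$. Since $g$ is increasing, $G(j)/j\ge g(\ln(x/2))/x$. The sum is therefore at least
$$\int_{2m+1}^{r/m}g\Big(\ln\frac x2\Big)\frac{dx}x\ge\Phi-2m\ln(2m).$$
Consequently,
$$\mathbb E\sum_{n=0}^{N-1}c_nf(n)\ge\frac{2N\lambda}\pi\big[\Phi-O(m\ln m)\big].\tag{30}$$
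The bracket is positive for large $m$, by (14).

**Conclusion.** Taking square roots in (7), then expectations, and applying Cauchy–Schwarz gives
$$\Big(\mathbb E\sum_nc_nf(n)\Big)^2\le\mathbb E\,K[c]\cdot\mathbb E\,\mathcal E.$$
Substituting (28)–(30),
$$\frac1N\operatorname{tr}K\ge(1-\lambda)\,\frac4{\pi^2}\,\frac{[\Phi-O(m\ln m)]^2}{\Phi+O(m\ln m)}.$$
The lemma follows from $\Phi\ge mL/3$ and $\lambda\le Le^{-L}$. ∎
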